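\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\x}{\mathbf{x}}
\newcommand{\pt}{p_\theta}
\newcommand{\pu}{\tilde p_\theta}
\newcommand{\wu}{\tilde w_\theta}
\newcommand{\gr}{\nabla_\theta}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\LR}{\mathcal{L}_{\mathrm R}}
\newcommand{\LC}{\mathcal{L}_{\mathrm C}}
\newcommand{\KR}{K_\theta^{\mathrm R}}
\newcommand{\KC}{K_\theta^{\mathrm C}}
\newcommand{\Zcis}{\hat Z_\theta^{\mathrm{CIS}}}

\title{A short proof of the connection between Noise-Contrastive Estimation and Contrastive Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise-contrastive estimation (NCE) and contrastive divergence (CD) both fit a probabilistic model without computing its normalisation constant. Olmin, Lindqvist, Svensson and Lindsten showed that ranking NCE and conditional NCE are instances of one-step CD. Their proof has a separate calculation for each criterion and imports the invariance of two Markov kernels. We give one self-contained argument for both criteria, consisting of one derivative and one swap of coordinates. It needs no additional assumptions, and it reduces their four unbiasedness results to short corollaries.
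\end{abstract}

\section{Introduction}

The likelihood of an unnormalised model contains an integral that can rarely be computed. Contrastive divergence (CD) \citep{hinton} replaces its contribution to the gradient by the output of a short Markov chain. Noise-contrastive estimation (NCE) \citep{nce} trains a classifier to tell data from noise. Its variants include ranking NCE (RNCE) \citep{joz,ma}, which picks the data point out of a list, and conditional NCE (CNCE) \citep{cnce}, where the noise depends on the data.

\citet{olmin} proved that both variants are one-step CD (CD-1). This comprises four facts: for each criterion, the gradient is the CD estimate of a certain kernel, and that kernel preserves the model. They calculate the two gradient identities separately and cite the two invariance results.

We obtain all four facts from the quantity that the classifier already uses. Let $a_j$ be the unnormalised likelihood that sample $j$ is the data point, and let $S=\sum_j a_j$. The loss is $\log(S/a_0)$, and its gradient averages over the samples with weights $a_j/S$. Moving to sample $j$ with that probability preserves the model because $a_0a_j/S$ is symmetric in samples $0$ and $j$. This gives:
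\begin{itemize}
\item a single proof that RNCE and CNCE are CD-1, including the invariance of both kernels;
\item the unbiasedness results of \citet{olmin}, without their auxiliary distribution or their change-of-measure lemma.
\end{itemize}

The ingredients are known. The likelihoods $a_j$ appear in the usual derivations of both criteria. Selecting a candidate in proportion to them is the multi-proposal rule of \citet{tjelmeland}, which extends that of \citet{barker}. Swapping coordinates is the standard way to verify such rules; see \citet{glatt} for a general theory. The principle that a conditional likelihood has a CD gradient is familiar from Gibbs sampling \citep{hyvarinen,asuncion}. Our contribution is to run the whole proof on the $a_j$, so that nothing is done twice and nothing is imported.

Apart from \citet{olmin}, the nearest works treat one criterion each. \citet{yair} obtain CD-1 from CNCE by using a reversible kernel as the noise, and \citet{chen} rederive the RNCE identity for preference optimisation. Appendix~\ref{app:comparison} compares our proof with the original step by step.

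\section{Background}

The model is $\pt=\pu/Z_\theta$, where $\pu\ge0$ and $Z_\theta=\int\pu(\x)\,\mathrm d\x\in(0,\infty)$. Densities are taken with respect to a fixed $\sigma$-finite measure and its products, so discrete and continuous models are both covered. The parameter ranges over an open set, $\pu(\x)$ is differentiable in $\theta$, and the data point $\x_0$ satisfies $\pu(\x_0)>0$.

Write $g=\gr\log\pu$, with $g=0$ where $\pu=0$. Then $\gr\pu=\pu\,g$ everywhere, since a zero of $\pu$ is a minimum in $\theta$. As in \citet{olmin}, samples and noise densities are held fixed when differentiating.

\subsection{Contrastive divergence}

CD-1 replaces $-\gr\log\pt(\x_0)$ by
\[
-g(\x_0)+\E_{K_\theta(\x'\mid\x_0)}[g(\x')],
\]
where $K_\theta$ is a $\pt$-invariant kernel. Every kernel below draws candidates $\x_{1:m}$, then draws an index $z\in\{0,\dots,m\}$, and returns $\x'=\x_z$. One run of the kernel, with $z$ marginalised out, gives the \emph{marginalised CD-1 estimate}
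\begin{equation}\label{eq:cd}
-g(\x_0)+\E[\,g(\x_z)\mid\x_{0:m}\,].
\end{equation}

\subsection{Noise-contrastive estimation}

RNCE draws $\x_1,\dots,\x_J$ independently from a density $q$ that is positive wherever $\pu$ is. Its criterion is
\begin{equation}\label{eq:rnce}
\LR=-\log w_0,\qquad
w_j=\frac{\wu(\x_j)}{\sum_{k=0}^J\wu(\x_k)},\qquad
\wu=\frac{\pu}{q}.
\end{equation}
CNCE draws $\x_1,\dots,\x_J$ independently from an arbitrary conditional density $q(\cdot\mid\x_0)$. Its criterion is
\begin{equation}\label{eq:cnce}
\LC=\frac1J\sum_{j=1}^J\log(1+\rho_j),\qquad
\rho_j=\frac{\pu(\x_j)\,q(\x_0\mid\x_j)}{\pu(\x_0)\,q(\x_j\mid\x_0)}.
\end{equation}
All denominators are positive almost surely. Gradient identities are stated for draws at which the noise density is positive.

\section{One connection for both criteria}

Let $r(\x_{1:m}\mid\x_0)$ be a conditional noise density that is unchanged by permuting $\x_1,\dots,\x_m$. With $\x_{-j}$ denoting the tuple $\x_{0:m}$ without $\x_j$, put
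\begin{equation}\label{eq:a}
a_j=\pu(\x_j)\,r(\x_{-j}\mid\x_j),\qquad S=\sum_{j=0}^m a_j.
\end{equation}
The \emph{classifier kernel} draws $\x_{1:m}\sim r(\cdot\mid\x_0)$, sets $z=j$ with probability $a_j/S$, and returns $\x_z$. Its output is thus the classifier's random guess of the data point. It is well defined because $S\ge a_0>0$ almost surely.

\begin{lemma}[Classification = CD-1]\label{lem:main}
The gradient of $\log(S/a_0)$ is the estimate \eqref{eq:cd} for the classifier kernel. This kernel is $\pt$-reversible, and hence $\pt$-invariant.
\end{lemma}
The proof is in Appendix~\ref{app:lemma}. Two choices of $r$ now give the main result of \citet[Propositions 4.1 and 4.2]{olmin}.

\subsection{RNCE criterion}

The conditional importance sampling (CIS) kernel $\KR$, Algorithm~1 of \citet{olmin}, draws $\x_{1:J}$ independently from $q$ and returns $\x_j$ with probability $w_j$, for $j=0,\dots,J$.

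\begin{proposition}[RNCE = CD-1]\label{prop:rnce}
The kernel $\KR$ is $\pt$-invariant, and $\gr\LR$ equals its marginalised CD-1 estimate.
\end{proposition}

\subsection{CNCE criterion}

The kernel $\KC$, their Algorithm~2, draws $\x_1\sim q(\cdot\mid\x_0)$. It returns $\x_1$ with probability $\rho_1/(1+\rho_1)$ and $\x_0$ otherwise.

\begin{proposition}[CNCE = CD-1]\label{prop:cnce}
The kernel $\KC$ is $\pt$-invariant, and $\gr\LC$ equals the average of its marginalised CD-1 estimates over $J$ independent runs from $\x_0$, with candidates $\x_1,\dots,\x_J$.
\end{proposition}
Both propositions are proved in Appendix~\ref{app:main}.

\section{Insights from the classifier kernel}

The other propositions of \citet{olmin} follow quickly. For the statements about expectations we use, as they do, the usual regularity condition: $g$ is $\pt$-integrable and $Z_\theta$ may be differentiated under the integral, so that $\E_{\pt}[g]=\gr\log Z_\theta$.

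\subsection{Importance sampling}

Maximum likelihood with CIS (ML-CIS) minimises $-\log\pu(\x_0)+\log\Zcis$, where $\Zcis=\frac1{J+1}\sum_{j=0}^J\wu(\x_j)$.

\begin{proposition}[ML-CIS and unbiasedness]\label{prop:cis}
The RNCE and ML-CIS criteria differ by a term independent of $\theta$. If $\x_0\sim\pt$, then for every $\pt$-integrable $h$,
\begin{equation}\label{eq:unbiased}
\E\Big[\sum_{j=0}^J w_j\,h(\x_j)\Big]=\E_{\pt}[h],
\end{equation}
and in particular $\E[\gr\log\Zcis]=\gr\log Z_\theta$.
\end{proposition}
The proof is in Appendix~\ref{app:cis}. This covers Propositions 3.1 and 3.2 of \citet{olmin}. Their Proposition 5.3, on estimating the gradient $\E_{\pt}[-\nabla_\varphi\log q_\varphi]$ for an adaptive proposal, is \eqref{eq:unbiased} with $q=q_\varphi$ and $h=-\nabla_\varphi\log q_\varphi$. Identity \eqref{eq:unbiased} itself is known in the Monte Carlo literature \citep{tjelmeland,cardoso}.

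\subsection{The model as proposal distribution}

The next statement combines their Propositions 5.1 and 5.2.

\begin{proposition}[Expected gradients with $q=\pt$]\label{prop:q}
Suppose that $q=\pt$ in RNCE, and that $q(\cdot\mid\x)=\pt$ for all $\x$ in CNCE. Then, for fixed $\x_0$,
\[
\E[\gr\LR]=-\frac{J}{J+1}\gr\log\pt(\x_0),\qquad
\E[\gr\LC]=-\frac12\gr\log\pt(\x_0).
\]
\end{proposition}
The proof is in Appendix~\ref{app:q}.

\section{Conclusion}

RNCE and CNCE are CD-1 for the same reason. The gradient of the classification loss compares the data point with the classifier's guess, and under the model these two points are exchangeable. Writing both statements in terms of the class likelihoods proves the equivalences together, for every noise distribution that the two criteria allow.

\appendix

\section{Theoretical derivations}

Sections \ref{app:lemma} and \ref{app:main} are the entire proof of the main result.

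\subsection{Proof of Lemma~\ref{lem:main}}\label{app:lemma}

Since $\gr a_j=a_j\,g(\x_j)$,
\begin{equation}\label{eq:grad}
\gr\log\frac{S}{a_0}=-g(\x_0)+\sum_{j=0}^m\frac{a_j}{S}\,g(\x_j),
\end{equation}
which is \eqref{eq:cd}. If $\x_0\sim\pt$, the tuple $\x_{0:m}$ has density $a_0/Z_\theta$. So for measurable sets $A$ and $B$, with $0/0=0$,
\begin{equation}\label{eq:swap}
\Prob(\x_0\in A,\ \x_z\in B)=\frac1{Z_\theta}\sum_{j=0}^m\int\frac{a_0a_j}{S}\,\mathbf 1_A(\x_0)\,\mathbf 1_B(\x_j)\,\mathrm d\x_{0:m}.
\end{equation}
In the $j$th integral, swap $\x_0$ and $\x_j$. By the symmetry of $r$, this exchanges $a_0$ with $a_j$ and fixes every other $a_k$, so it fixes $a_0a_j/S$. Thus \eqref{eq:swap} is symmetric in $A$ and $B$, which is reversibility. Taking $A$ to be the whole space gives $\x_z\sim\pt$. \qed

\subsection{Proofs of Propositions \ref{prop:rnce} and \ref{prop:cnce}}\label{app:main}

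For RNCE, take $m=J$ and $r=\prod_{k=1}^J q(\x_k)$. Then $a_j=\wu(\x_j)\prod_{k=0}^J q(\x_k)$, so $a_j/S=w_j$. The classifier kernel is $\KR$ and $\log(S/a_0)=\LR$. Apply Lemma~\ref{lem:main}.

For CNCE, take $m=1$ and $r=q(\x_1\mid\x_0)$. There is nothing to permute, so no symmetry of $q$ is required. Since $a_1/a_0=\rho_1$, the classifier kernel is $\KC$ and $\log(S/a_0)=\log(1+\rho_1)$. Apply Lemma~\ref{lem:main} to each pair $(\x_0,\x_j)$ and average. \qed

\subsection{Proof of Proposition~\ref{prop:cis}}\label{app:cis}

As \citet{olmin} observe, \eqref{eq:rnce} rearranges to
\[
\LR=-\log\pu(\x_0)+\log\Zcis+\log\big((J+1)\,q(\x_0)\big).
\]
The left side of \eqref{eq:unbiased} is $\E[h(\x_z)]$ by the tower property, and $\x_z\sim\pt$ by invariance. The last claim is the case $h=g$, because $\gr\log\Zcis=\gr\LR+g(\x_0)=\sum_j w_j\,g(\x_j)$ by \eqref{eq:grad}. \qed

\subsection{Proof of Proposition~\ref{prop:q}}\label{app:q}

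Every $a_j$ equals $Z_\theta\prod_{k=0}^m\pt(\x_k)$, so the weights in \eqref{eq:grad} are $1/(m+1)$. As $\x_1,\dots,\x_m\sim\pt$, the mean of \eqref{eq:grad} is
\[
\frac{m}{m+1}\big(\E_{\pt}[g]-g(\x_0)\big)=-\frac{m}{m+1}\gr\log\pt(\x_0).
\]
Take $m=J$ for RNCE, and $m=1$ for each term of CNCE. \qed

\section{Comparison with Olmin et al.\ (2024)}\label{app:comparison}

\citet{olmin} use the class likelihoods to derive the criteria, and then divide out a common factor to obtain importance weights. After that division the two criteria look different, and each receives its own calculation. Keeping the factor has two effects: both criteria have the same form, and $a_0$ remains proportional to the joint density of the samples. The second effect is what makes invariance visible in \eqref{eq:swap}.

\begin{center}
\begin{tabular}{lll}
\toprule
Step & \citet{olmin} & Here\\
\midrule
RNCE gradient is a CD estimate & their A.3 and A.5 & \eqref{eq:grad}, $m=J$\\
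CNCE gradient is a CD estimate & their A.7 and A.8 & \eqref{eq:grad}, $m=1$\\
$\KR$ is invariant & cited: \citet{pmcmc} & \eqref{eq:swap}, $m=J$\\
$\KC$ is invariant & cited: \citet{hastings} & \eqref{eq:swap}, $m=1$\\
CIS estimates are unbiased & their A.4 and A.10 & tower property\\
\bottomrule
\end{tabular}
\end{center}

The original gradient calculations are elementary, and \eqref{eq:grad} uses the same derivative of a log-sum. The saving is that it is taken once, and that the same notation supplies the invariance which the original proof leaves to the literature. For $\KR$, the cited route builds an extended target and identifies the kernel with a Gibbs sampler for it. Neither step is needed here. For unbiasedness, \citet{olmin} randomise the position of the data point, prove a change-of-measure formula (their Lemma~A.1), and evaluate two further integrals. All of this is replaced by $\x_z\sim\pt$.

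\end{document}
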